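\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}

\title{Sponsored data and ISP competition in the long run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sponsored data market of Vyavahare, Manjunath and Nair with any number of Internet service providers (ISPs), and with content providers (CPs) that leave if they cannot cover an operating cost. As in their model, the user price is fixed, users value all CPs alike, and ISPs play myopic best responses. We show that ISP competition can cause long-run harm that a monopoly would not.

For bounded marginal utility and CP revenue rates in a fixed positive range, we find a critical market share. If one ISP is smaller than this, and users switch ISPs readily enough, only a bounded number of CPs can survive, however low their costs. The threshold is exact for a market of a few identical giants and a uniform tail: when every ISP is larger, the tail can survive.

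For log-concave demand, and entrants that take existing contracts as given, average user surplus falls by no larger a proportion than total traffic, up to the contribution of one CP. It does not fall under a monopoly. With competing ISPs, its worst-case ratio to the surplus under a ban is exactly the ratio of paid demand to free demand.
\end{abstract}

\section{Introduction}

Under sponsored data, or zero-rating, a CP pays an ISP to exempt its traffic from user charges. The immediate effect on users is favorable, since some content becomes free. The case against the practice rests on what comes later. CPs that lose traffic, or pay heavily to keep it, may shut down and leave users with less to choose from. A common reply is that this is a problem of monopoly, which competition between ISPs will remove.

We examine both the concern and the reply. We ask how many CPs survive, whether users still gain once the others have left, and how ISP competition changes the answers.

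\subsection{Previous work}

Our starting point is the work of Vyavahare, Manjunath and Nair \cite{VMN}, which carries the single-ISP analysis of \cite{Phalak} over to two ISPs and two CPs. They prove that some CP is weakly worse off in every symmetric equilibrium, and they explore the pricing dynamics numerically. They conclude that competition does not weaken the ISPs, and warn that a short-run gain for users may be followed by damage to the CP marketplace. Exit is not part of their model, so this warning is left unproved.

Bayat, Ma, Misra and Rubenstein \cite{Bayat} allow many ISPs and CPs, and give conditions under which zero-rating weakly raises the Herfindahl index of a fixed set of CPs. Jullien and Sand-Zantman \cite{JSZ} study the regulation of sponsored data as a form of two-sided pricing. Bourreau, Kourandi and Valletti \cite{BKV} consider CP participation with two ISPs, but for paid prioritization. We know of no earlier bound on the number of CPs that survive sponsored data with competing ISPs, and of no tight bound on the resulting loss to users.

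Several ideas from industrial organization inform our results. Competing platforms retain monopoly power over access to their subscribers \cite{Armstrong}, and prices can ratchet up to the monopoly level when each seller can exceed its rivals a little \cite{Diamond}. A market that holds boundedly many firms as fixed costs vanish is a \emph{natural oligopoly} \cite{SS}. Free entry fixes consumer surplus in aggregative games, such as those with logit demand \cite{AEP}. Log-concavity governs the surplus effect of price controls \cite{BK}. Output tests for price discrimination go back to \cite{Schmalensee,Varian}. There, higher output is necessary for a welfare gain; our test instead gives a sufficient condition for users not to lose.

\subsection{Preview}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:survival} treats the CP marketplace, assuming bounded marginal utility. When sponsorship is banned, the number of CPs grows like $1/f$ as their cost $f$ vanishes. When it is allowed, we prove the following.
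\begin{itemize}
\item If the smallest ISP is below an explicit critical share and users are mobile enough, the number of survivors stays bounded. This holds along every trajectory of the pricing dynamics, convergent or not.
\item For a few identical giants and a uniform tail whose revenue rate is at least the user price, the critical share is exact. Above it, there is an equilibrium with order $1/f$ CPs.
\item With Hotelling competition and equal revenue rates of at least twice the user price, no mobility is needed, and the bound is explicit. For the baseline parameters of \cite{VMN} it is eight.
\end{itemize}

Section~\ref{sec:users} treats average user surplus. Up to the contribution of one CP, we prove the following.
\begin{itemize}
\item For log-concave demand $d$, users lose only if total traffic falls, whatever prices the ISPs set for sponsorship. Traffic does not fall under a monopoly.
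\item For such demand and competing ISPs, users keep at least a fraction $d(p)/d(0)$ of their surplus, where $p$ is the user price. This is tight for every such demand. We also find the tight guarantee under a cap on the number of zero-rated CPs.
\item For general demand, we give a necessary and sufficient condition for a monopoly never to harm users.
\end{itemize}

Section~\ref{sec:discuss} discusses policy and the scope of the results. All proofs are in the appendices.

\section{Model and preliminaries}
\label{sec:model}

There are $n\ge1$ ISPs, a unit mass of users, and a finite pool of CPs, of which $m$ are active. CP~$i$ earns $a_i>0$ per byte consumed, and has an operating cost $f_i>0$ per billing cycle. Every ISP charges users an exogenous price $p$ per unsponsored byte. ISP~$j$ charges $q_j\ge0$ per byte to each CP in its set $S_j$ of sponsors. We write $k_j=|S_j|$.

\subsection{User behavior}

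A user obtains utility $\psi(\theta)$ from $\theta$ bytes of any one CP, and can consume at most $c$ bytes in all. The function $\psi$ is continuous, with $\psi(0)=0$. It is twice continuously differentiable with $\psi'>0>\psi''$ on $(0,D)$, and $\psi'(\theta)\to0$ as $\theta\uparrow D$. Here $D\le\infty$ is a satiation level, beyond which users do not consume. We assume $0<p<\psi'(0)\le\infty$. The numerical examples in \cite{VMN} use $\psi(\theta)=\log(1+\theta)$, for which $D=\infty$.

The demand $d$ is the inverse of $\psi'$, with $d(0)=D$ and $d(z)=0$ for $z\ge\psi'(0)$. Put $L=d(p)$ and
\[
v(z)=\sup_\theta\{\psi(\theta)-z\theta\},\qquad
V(\theta)=\psi(\theta)-\theta\psi'(\theta),
\]
with $V(0)=0$. Thus $v(z)=V(d(z))$.

Consider an ISP with $k$ sponsors. The multiplier $\lambda_k$ of the capacity constraint is the least $\lambda\ge0$ such that
\[
k\,d(\lambda)+(m-k)\,d(\lambda+p)\le c .
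\]
Throughout, a term with a zero coefficient is omitted. A subscriber consumes $h_k=d(\lambda_k)$ from each sponsor and $\ell_k=d(\lambda_k+p)$ from each other CP, for a total of $T_k$. By Lagrangian duality, her surplus is
\begin{align}
u_k&=\min_{\lambda\ge0}\{c\lambda+kv(\lambda)+(m-k)v(\lambda+p)\}\label{eq:dual}\\
&=c\lambda_k+kV(h_k)+(m-k)V(\ell_k).\label{eq:surplus}
\end{align}
These quantities also depend on $m$. When $\psi'(0)<\infty$, define
\[
\theta^*=d(\psi'(0)-p),\qquad K=\lceil c/\theta^*\rceil .
\]

\begin{lemma}\label{lem:user}
The following statements hold.
\begin{enumerate}
\item $\ell_k$ is nonincreasing and $T_k$ is nondecreasing in $k$, with $\ell_0=\min\{L,c/m\}$. If $\ell_k<L$, then $T_k=c$.
\item $u_k$ is strictly increasing and concave in $k$, and $u_m-u_0\le pc$.
\item Let $\psi'(0)<\infty$. For $k<m$, we have $\ell_k=0$ if and only if $k\ge K$. For fixed $k<K$, as $m\to\infty$, $kh_k\to k\theta^*$ and $(m-k)\ell_k\to c-k\theta^*$.
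\end{enumerate}
\end{lemma}

The market share $x_j$ of ISP~$j$ is a function of the vector $y$ of surpluses that the ISPs offer. It need only be defined when the entries of $y$ differ by at most $pc$. Shares are positive, continuously differentiable, and sum to one, and $x_j$ is nonincreasing in $y_r$ for $r\ne j$. When all surpluses are equal, ISP~$j$ has a fixed \emph{base share} $\sigma_j$. Examples are a monopoly, the logit shares $x_j\propto\sigma_je^{\eta y_j}$, and the Hotelling duopoly of \cite{VMN},
\[
x_1=\frac{t_2+y_1-y_2}{t_1+t_2},\qquad t_1,t_2>pc .
\]

\subsection{CP behavior}

CP~$i$ earns $w_{ij}=(a_i-q_j)h_{k_j}$ per subscriber of ISP~$j$ if $i\in S_j$, and $w_{ij}=a_i\ell_{k_j}$ otherwise. Its profit, before the operating cost, is $\sum_jx_jw_{ij}$. Following \cite{VMN}, CPs revise their decisions on one ISP at a time. Thus $S_j$ is a \emph{Nash set} at price $q_j$ if no CP gains by reversing its decision on ISP~$j$ alone.

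Fix the configurations on the rivals of ISP~$j$, and let $X(k)$ be its share when it has $k$ sponsors. A sponsor $i$ is willing to stay if and only if
\begin{equation}\label{eq:stay}
X(k)w_{ij}\ge X(k-1)a_i\ell_{k-1}+\sum_{r\ne j}\delta_rw_{ir}.
\end{equation}
Here $\delta_r\ge0$ is the share that ISP~$r$ gains if $i$ withdraws, so $\sum_{r\ne j}\delta_r=X(k)-X(k-1)$.

\begin{lemma}\label{lem:floor}
If every $S_j$ is a Nash set, then $w_{ij}\ge a_i\ell_\kappa\ge0$ for all $i$ and $j$, where $\kappa=\min\{m-1,\max_rk_r\}$.
\end{lemma}

\subsection{ISP behavior}

An ISP with $k$ sponsors at price $q$ earns $X(k)R$, where
\[
R=qkh_k+p(m-k)\ell_k .
\]
A \emph{best response} is a price and a Nash set that together maximize this revenue. One exists, because the empty set is Nash at a high price and any other set is Nash on a compact set of prices. In a \emph{system equilibrium} \cite{VMN}, every ISP is playing a best response.

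In a \emph{trajectory}, the active CPs are fixed, and the ISPs play best responses one at a time, in any order, each infinitely often. The initial state is arbitrary, except that no sponsor pays more than its revenue rate. By \eqref{eq:stay}, this property persists. A \emph{round} is a stretch in which every ISP moves. By Lemma~\ref{lem:floor}, a system equilibrium is a constant trajectory.

\subsection{Entry and exit}

A set of CPs is \emph{unsustainable} if, along every trajectory, the profit of each member with the lowest revenue rate tends to zero geometrically in the number of rounds. Such a CP eventually fails to cover any positive cost, and it earns zero in every system equilibrium.

An entrant takes the posted prices and the contracts of the other CPs as given, and foresees the response of the users. A \emph{long-run equilibrium} is a system equilibrium in which every active CP covers its cost, and no inactive CP could do so by entering, with or without sponsoring.

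Our benchmark is the \emph{neutral market}, where sponsorship is banned. It consists of a largest set of CPs, say $m^\circ\ge1$ of them, each satisfying $a_i\theta^\circ\ge f_i$, where $\theta^\circ=\min\{L,c/m^\circ\}$. Its traffic is $T^\circ=m^\circ\theta^\circ$, and its user surplus is $U^\circ$.

\section{Survival of content providers}
\label{sec:survival}

In this section $\psi'(0)<\infty$. Fix numbers $A_1\ge\dots\ge A_{K-1}\ge a>0$. We consider pools in which every revenue rate is at least $a$ and, for $k<K$, the $k$th highest rate is at most $A_k$. Define
\begin{equation}\label{eq:critical}
R^*=\max_{0\le k<K}\{A_kk\theta^*+p(c-k\theta^*)\},\quad
\sigma^*=\frac{ac}{R^*}.
\end{equation}
Let $\sigma=\min_j\sigma_j$. We call users \emph{$\epsilon$-mobile} if any ISP whose surplus trails that of a rival by $\epsilon$ or more has share at most $\epsilon$. Logit shares have this property for large $\eta$.

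\begin{theorem}\label{thm:critical}
\textbf{[Critical market share]} Fix the base shares.
\begin{enumerate}
\item If $\sigma<\sigma^*$, there is an $\epsilon>0$ with the following property. For every $\epsilon$-mobile share function there is a number $M$, independent of the pool and its costs, such that every set of more than $M$ CPs is unsustainable.
\item Let the pool consist of $g$ giants of rate $A>a$, where $1\le g<K$, and a tail of at least $ac/f$ CPs of rate $a\ge p$. Let all costs equal $f$, and let the $A_k$ be the actual rates. If $\sigma>\sigma^*$, then for every share function and all small enough $f$ there is a long-run equilibrium with
\[
(1+o(1))\,\frac{a(c-g\theta^*)}{f}\qquad(f\to0)
\]
active CPs.
\end{enumerate}
\end{theorem}

In the second statement, the neutral market has $\lfloor ac/f\rfloor$ CPs. A few large ISPs can therefore keep a constant fraction of the neutral market alive. One small ISP with mobile users turns the same market into a natural oligopoly. Since $\sigma\le1/n$, the first statement applies whenever $n>1/\sigma^*$.

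For example, take the baseline of \cite{VMN}: $\psi(\theta)=\log(1+\theta)$, $p=0.35$ and $c=4$. Then $\theta^*=7/13$ and $K=8$. With four giants of rate $5$ and a tail of rate $1$, we get $\sigma^*\approx0.35$. A monopoly or a symmetric duopoly supports about $6/13$ of the neutral number of CPs. With three ISPs and sufficiently mobile users, the number of survivors is bounded.

The collapse has two phases. First, the small ISP adds sponsors to win subscribers, and its rivals must follow. This continues until every ISP has at least $K$ sponsors, so that unsponsored content receives no traffic. After that, a CP's only protection on one ISP is the profit it makes on the others. The next lemma shows that this protection shrinks in every round.

Let $\alpha$ be the lowest active revenue rate. Let $E_j$ be the largest of $0$, $\alpha\ell_{k_j}$ (if $k_j<m$) and $(\alpha-q_j)h_{k_j}$ (if $k_j>0$). Then $E=\max_jE_j\le\alpha c$ bounds the profit of any CP of rate $\alpha$. Also let
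\[
\gamma=\max\ m\Bigl(1-\frac{X(m-1)}{X(m)}\Bigr),
\]
where the maximum is over all ISPs and all configurations on their rivals.

\begin{lemma}\label{lem:ratchet}
\textbf{[Price ratchet]} Let $m>K$ and $\gamma\le1$. Suppose ISP~$j$ plays a best response with $k$ sponsors and revenue $R$ per subscriber. With $E$ evaluated before the move,
\begin{equation}\label{eq:ratchet}
X(k)R\ge X(m)(\alpha c-\gamma E).
\end{equation}
If $k\ge K$, the new value of $E_j$ is at most $\gamma E$.
\end{lemma}

When revenue rates are equal, mobility is not needed, and we can locate the collapse exactly.

\begin{theorem}\label{thm:exact}
\textbf{[Exact bound for equal rates]} Suppose that each $x_j$ is concave in $y_j$, as in a monopoly or a Hotelling duopoly, and that all CPs have the same rate $a\ge2p$.
\begin{enumerate}
\item If $m>K$, the profit of every CP tends to zero geometrically along every trajectory.
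\item If $m\le K$, every CP has positive profit in every system equilibrium.
\end{enumerate}
\end{theorem}

In the baseline above, with a common rate $a\ge0.7$, at most eight CPs can survive. Appendices~\ref{app:ratchet} and~\ref{app:critical} prove the results of this section.

\section{User surplus after exit}
\label{sec:users}

The guarantees in this section assume nothing about how prices and sponsors were chosen. We call a state \emph{entry-proof} if no inactive CP could cover its cost by entering without sponsoring. Every long-run equilibrium is entry-proof.

Let $U=\sum_jx_ju_{k_j}$ be the average user surplus. Transportation costs only split the market, and are not counted. Since CPs are indivisible, we state the guarantees for $U^+$ and $T^+$, the average surplus and traffic after one more unsponsored CP is added.

The difference between $U^+$ and $U$ is a rounding effect. By \eqref{eq:dual}, the extra CP raises the surplus on each ISP by at most $v(p)$. It thus moves Hotelling shares by at most $v(p)/(t_1+t_2)$. Hence $U\ge U^+-2v(p)$ in a monopoly or a Hotelling duopoly. Since $U^\circ\ge T^\circ v(p)/L$, the correction is at most a fraction $2L/T^\circ$ of $U^\circ$.

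\subsection{Log-concave demand}

We first take $d$ to be log-concave where it is positive, as linear and exponential demands are. This implies $D<\infty$.

\begin{theorem}\label{thm:traffic}
\textbf{[Traffic test]} Let $d$ be log-concave. For any number of ISPs, every entry-proof state satisfies
\begin{equation}\label{eq:test}
\frac{U^+}{U^\circ}\ge\min\Bigl\{1,\frac{T^+}{T^\circ}\Bigr\}.
\end{equation}
Moreover:
\begin{enumerate}
\item If all ISPs have the same number of sponsors, and in particular if $n=1$, then $T^+\ge T^\circ$.
\item In general, $T^+\ge(L/D)\,T^\circ$.
\item If no ISP has more than $\beta c/D$ sponsors, where $0<\beta\le1$, then $T^+\ge(1-\beta+\beta L/D)\,T^\circ$.
\end{enumerate}
\end{theorem}

Under a monopoly, the users who crowd out a CP are the same users who receive the free content. With competing ISPs, these groups can differ. Zero-rating on one ISP can push a CP below its cost, and the subscribers of every ISP then lose it. The next theorem shows that profit-maximizing ISPs can realize the whole of this loss.

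\begin{theorem}\label{thm:tight}
\textbf{[Tightness]} Fix any $\psi$ with $D<\infty$, any $p$, and any $\epsilon>0$.
\begin{enumerate}
\item There are a capacity $c$, a pool and a logit duopoly for which a long-run equilibrium exists, and every long-run equilibrium has
\[
\max\{U,U^+\}\le(L/D+\epsilon)\,U^\circ .
\]
With a monopoly and the same capacity and pool, a long-run equilibrium exists, and every one has $U=U^\circ$.
\item Let $0<\beta\le1$, and allow each ISP at most $\beta c/D$ sponsors. There are a capacity, a pool and a Hotelling duopoly with a long-run equilibrium in which
\[
\max\{U,U^+\}\le(1-\beta+\beta L/D+\epsilon)\,U^\circ .
\]
For $\beta=1$, it remains a long-run equilibrium without the cap.
\end{enumerate}
\end{theorem}

So for every log-concave demand, moving from one ISP to two lowers the guarantee from $1$ to exactly $d(p)/d(0)$. At the price that maximizes $p\,d(p)$, this ratio is $1/2$ for linear demand and $1/e$ for exponential demand.

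\subsection{General demand}

Some condition on demand is needed even for a monopoly. Let $\phi(\theta)=V(\theta)/\theta$.

\begin{theorem}\label{thm:mono}
\textbf{[When a monopoly is safe]} Let $n=1$, and fix $\psi$ and $p$. The inequality $U^+\ge U^\circ$ holds in every entry-proof state, for every capacity and pool, if and only if
\begin{equation}\label{eq:iff}
\phi(d(z))\ge\phi(d(z+p))\quad\text{for } 0<z<\psi'(0)-p .
\end{equation}
If \eqref{eq:iff} fails, some market has a long-run equilibrium with $U^+<U^\circ$. For $\psi(\theta)=\log(1+\theta)$, the ratio $U^+/U^\circ$ in such equilibria can be arbitrarily small.
\end{theorem}

Thus the logarithmic utility of \cite{VMN} is one for which exit can remove almost all user surplus when $c$ is large. Appendices~\ref{app:traffic}--\ref{app:mono} prove the results of this section.

\section{Policy Implications and Discussion}
\label{sec:discuss}

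In this model, ISP competition is not a substitute for regulation. It can destroy a tail of CPs that a monopolist would keep, and it can harm users whom a monopolist would not harm.

The two harms are distinct, and they call for different remedies. Limiting zero-rated content, as suggested in \cite{VMN}, protects the CP marketplace. If each ISP may have at most $k<K$ sponsors, Lemmas~\ref{lem:user} and~\ref{lem:floor} give CP~$i$ an equilibrium profit of at least $(1+o(1))a_i(c-k\theta^*)/m$. But Theorem~\ref{thm:tight} shows that a cap protects users only in part.

For log-concave demand, users are protected by requiring a sponsorship to apply on all ISPs at once, since this makes the $k_j$ equal. Failing that, \eqref{eq:test} bounds their loss using traffic alone, without knowledge of costs, revenue rates or contracts.

The results have limits. We keep the fixed user price and the common utility function of \cite{VMN}. The collapse theorems concern myopic ISPs, which do not lower prices to keep CPs alive. The bound $M$ depends on the share function, and we prove that $\sigma^*$ is exact only for giants and a uniform tail. The user guarantees concern the average user, and assume that entrants take existing contracts as given. The worst cases in Theorem~\ref{thm:tight} have a very small ISP and many CPs close to breaking even. Finally, we do not claim that every market has a long-run equilibrium; none of the bounds relies on existence.

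\appendices

\section{Proofs of Lemmas~\ref{lem:user} and~\ref{lem:floor}}

\begin{proof}[Proof of Lemma~\ref{lem:user}]
Total demand at any $\lambda$ is nondecreasing in $k$, and hence so is $\lambda_k$. Also $T_k=\min\{c,kD+(m-k)L\}$. If $\ell_k<L$, then $\lambda_k>0$ and the capacity constraint binds. This gives Statement~1.

By \eqref{eq:dual}, $u_k$ is an infimum of affine functions of $k$, so it is concave. For $k\ge1$ we have $h_k>0$, and so $v(\lambda_k)>v(\lambda_k+p)$. Using $\lambda_k$ in \eqref{eq:dual} for $k-1$ sponsors gives $u_{k-1}<u_k$. Any feasible consumption costs at most $pc$, so $u_m-u_0\le pc$.

At $\lambda=\psi'(0)-p>0$, total demand is $k\theta^*$. Hence $\lambda_k\ge\psi'(0)-p$, which means $\ell_k=0$, exactly when $k\theta^*\ge c$. For $k<K$ and $m\to\infty$, we have $0<\ell_k\le c/m\to0$. So $\lambda_k=\psi'(\ell_k)-p\to\psi'(0)-p$, and $T_k=c$ eventually. The limits follow.
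\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Fix $i$, and choose $j$ to minimize $w_{ij}$. Put $k=k_j$. If $i\notin S_j$, then $k\le\kappa$ and $w_{ij}=a_i\ell_k\ge a_i\ell_\kappa$. Otherwise \eqref{eq:stay} gives
\[
X(k)w_{ij}\ge X(k-1)a_i\ell_{k-1}+\bigl(X(k)-X(k-1)\bigr)w_{ij}.
\]
Since $X(k-1)>0$, we get $w_{ij}\ge a_i\ell_{k-1}\ge a_i\ell_\kappa$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:ratchet} and Theorem~\ref{thm:exact}}
\label{app:ratchet}

\begin{proof}[Proof of Lemma~\ref{lem:ratchet}]
We show that the set of all $m$ CPs is Nash on ISP~$j$ at the price $q=\alpha-\gamma E/c\ge0$. There are no non-sponsors, so only \eqref{eq:stay} needs checking.

Since $m>K$, we have $\ell_{m-1}=0$ and $h_m=c/m$. No CP receives more than $c$ bytes per user, so $w_{ir}\le(a_i-\alpha)c+E$ for every $i$ and every $r\ne j$. The right side of \eqref{eq:stay} is therefore at most
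\begin{align*}
\frac{\gamma X(m)}{m}\bigl((a_i-\alpha)c+E\bigr)
&\le\frac{X(m)}{m}\bigl((a_i-\alpha)c+\gamma E\bigr)\\
&=X(m)(a_i-q)h_m ,
\end{align*}
as required. This choice earns $X(m)qc$, which proves \eqref{eq:ratchet}. As $X(k)\le X(m)$, it also follows that
\begin{equation}\label{eq:R}
\alpha c-R\le\gamma E .
\end{equation}
If $k\ge K$, all $c$ bytes are sponsored, so $R=q_jc$. The new $E_j$ is then $\max\{0,(\alpha c-R)/k\}\le\gamma E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Statement~2 follows from Lemma~\ref{lem:floor}, since $\ell_{m-1}>0$ for $m\le K$.

Let $m>K$. The share $x_j$ is concave and nondecreasing in $y_j$, and $u_k$ is concave in $k$. Hence $X$ is concave, and
\[
X(m-1)\ge(1-1/m)X(m)+X(0)/m .
\]
Since $X(0)>0$ and there are finitely many configurations of sponsors, $\gamma<1$.

Consider a best response with $k<K$ sponsors. Then
\[
ac-R\ge(a-q_j)kh_k+(a-p)(m-k)\ell_k .
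\]
Both terms are nonnegative. The first is at least $(a-q_j)h_k$ if $k\ge1$. The second is at least $a\ell_k$, because $a\ge2p$ and $m-k\ge2$. So the new $E_j$ is at most $ac-R$, which is at most $\gamma E$ by \eqref{eq:R}. Lemma~\ref{lem:ratchet} gives the same bound for $k\ge K$.

Thus $E$ never increases, and each round multiplies it by at most $\gamma$. Here $E$ bounds the profit of every CP.
\end{proof}

\section{Proof of Theorem~\ref{thm:critical}}
\label{app:critical}

\textbf{[Proof of Statement~1]} Let $m>K$. For $K\le k\le m$, Lemma~\ref{lem:user} gives $u_k=k\psi(c/k)$. Hence $\Delta=u_{K+1}-u_K>0$ does not depend on $m$. By concavity, $u_{k+1}-u_k\ge\Delta$ for all $k<K$. Since $\sigma<\sigma^*$, we can choose $\epsilon\in(0,\Delta]$ so that
\[
G:=\min\Bigl\{\frac{\sigma}{\epsilon},\frac{1-(n-1)\epsilon}{\sigma}\Bigr\}>\frac1{\sigma^*}=\frac{R^*}{ac}.
\]
Fix an $\epsilon$-mobile share function, and let ISP~1 have base share $\sigma$.

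\emph{Step 1: choice of $M$.} All surpluses lie in $[0,c\psi'(0)]$, whatever $m$ is. On the corresponding compact domain, the shares are Lipschitz and bounded away from zero. Using $\lambda_{m-1}$ in \eqref{eq:dual} gives $u_m-u_{m-1}\le V(c/(m-1))$. Hence $\gamma\le Cm\,V(c/(m-1))$, with $C$ independent of $m$. As $\theta\to0$,
\[
V(\theta)/\theta=\psi(\theta)/\theta-\psi'(\theta)\to0 .
\]
So $\gamma\to0$ as $m\to\infty$. By Lemma~\ref{lem:user} and \eqref{eq:critical}, there is then an $M\ge K$ such that, for all $m>M$, we have $\gamma<1$ and
\begin{equation}\label{eq:small}
A_kkh_k+p(m-k)\ell_k<G(1-\gamma)ac\quad(0\le k<K).
\end{equation}
This $M$ does not depend on the pool. Fix $m>M$ and a trajectory.

\emph{Step 2: excluded moves.} A best response cannot have $k<K$ sponsors in either of the following cases.
\begin{enumerate}
\item[(i)] Some rival has more than $k$ sponsors.
\item[(ii)] The mover is ISP~1, and every rival has exactly $k$ sponsors.
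\end{enumerate}
In case (i), mobility gives $X(k)\le\epsilon$. Also $X(m)\ge\sigma$, because an ISP that offers the highest surplus has at least its base share. In case (ii), $X(k)=\sigma$, and mobility gives $X(m)\ge1-(n-1)\epsilon$. In both cases $X(m)\ge GX(k)$.

No sponsor pays more than its revenue rate, so the price with $k\ge1$ sponsors is at most $A_k$. By \eqref{eq:small}, $E\le\alpha c$ and $\alpha\ge a$,
\[
X(k)R<X(m)(1-\gamma)ac\le X(m)(\alpha c-\gamma E).
\]
This contradicts \eqref{eq:ratchet}.

\emph{Step 3: escalation.} If $n=1$, case (ii) excludes every $k<K$. Let $n\ge2$, and suppose that every ISP has at least $\kappa$ sponsors, where $\kappa\le K$. By (i), this remains true forever.

If $\kappa<K$, then (i) and (ii) together prevent ISP~1 from choosing $\kappa$ sponsors again. After one round it therefore always has more than $\kappa$. From then on, (i) prevents every other ISP from choosing $\kappa$. So after two rounds, every ISP has at least $\kappa+1$ sponsors. After $2K$ rounds, every ISP has at least $K$ sponsors forever.

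\emph{Step 4: extraction.} From then on, by Lemma~\ref{lem:ratchet}, $E$ never increases, and each round multiplies it by at most $\gamma$. After $2K+t$ rounds, every CP of rate $\alpha$ has profit at most $\gamma^t\alpha c$.

\medskip
\textbf{[Proof of Statement~2]} Since $\sigma^*<\sigma\le1$, we have $R^*>ac$. The terms of \eqref{eq:critical} with $k>g$ are at most $ac$, and the terms with $k\le g$ increase strictly with $k$. So the maximum is attained only at $k=g$.

Let $m$ CPs be active, including all the giants. On every ISP, let exactly the giants sponsor, at the price $q=A(1-\ell_{g-1}/h_g)$. As $m\to\infty$, we have $q\to A>a$, and the revenue $R$ per subscriber tends to $R^*$. We claim that this state is a system equilibrium for all large $m$.

A giant earns $A\ell_{g-1}$ per user on every ISP. So \eqref{eq:stay} holds with equality, and no ISP can keep this set of sponsors at a higher price. A tail CP earns $a\ell_g>0$ per user everywhere, and would make a loss on any ISP where it sponsored. The sets are therefore Nash.

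An ISP has two other kinds of deviation. If it signs a tail CP, then \eqref{eq:stay} forces its price to be at most $a$. Its revenue is then at most $ac=\sigma^*R^*$, which is less than $\sigma_jR$ for large $m$. If it signs only $k<g$ giants, its share is at most $\sigma_j$. Its revenue per subscriber is at most $Akh_k+p(m-k)\ell_k$, whose limit is less than $R^*$. This proves the claim.

The profit $\pi(m)=a\ell_g$ of a tail CP satisfies $m\pi(m)\to a(c-g\theta^*)>0$, and the giants earn more. For small $f$, take the largest $m$ with $\pi(m)\ge f$. It has the stated asymptotic value. It is also at most $ac/f$, so the pool is large enough. An entrant earns $\pi(m+1)<f$ per user where it does not sponsor, and makes a loss where it does. The state is thus a long-run equilibrium. \qed

\section{Proof of Theorem~\ref{thm:traffic}}
\label{app:traffic}

Add the extra unsponsored CP, and let $m'=m+1$. In this proof, $x_j$, $\lambda^j$, $\ell^j$, $T^j$ and $u^j$ denote the share, multiplier, consumption of an unsponsored CP, traffic and surplus on ISP~$j$ after the addition.

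If $m'\ge m^\circ$, then $u^j\ge U^\circ$ and $T^j\ge T^\circ$ for all $j$, and every claim follows. Otherwise some CP $i$ of the neutral market is inactive. It has $f_i\le a_i\theta^\circ$, so entry-proofness gives
\begin{equation}\label{eq:entry}
\sum_jx_j\ell^j<\theta^\circ\le L .
\end{equation}

For $\theta=d(z)\in(0,D)$, we have $V'(\theta)=-\theta\psi''(\theta)=d(z)/|d'(z)|$. By log-concavity, this is nonincreasing in $z$, and hence nondecreasing in $\theta$. So $V$ is convex on $[0,D]$, and $\phi(\theta)=V(\theta)/\theta$ is nondecreasing.

Put $b=\min\{L,c/m'\}$ and $\bar\lambda=\sum_jx_j\lambda^j$. By Lemma~\ref{lem:user},
\begin{equation}\label{eq:sandwich}
\ell^j\le b\le T^j/m'\qquad\text{for every } j.
\end{equation}
Each $\lambda^j$ is a feasible multiplier in \eqref{eq:dual} for the neutral market. Hence
\[
U^\circ\le c\lambda^j+m^\circ V(\ell^j)\le c\lambda^j+m^\circ\ell^j\phi(b).
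\]
Averaging over $j$ and using \eqref{eq:entry} gives
\begin{equation}\label{eq:upper}
U^\circ\le c\bar\lambda+T^\circ\phi(b).
\end{equation}
On the other hand, \eqref{eq:surplus}, Jensen's inequality and \eqref{eq:sandwich} give
\[
u^j\ge c\lambda^j+m'V(T^j/m')\ge c\lambda^j+T^j\phi(b).
\]
So $U^+\ge c\bar\lambda+T^+\phi(b)$. Comparing this with \eqref{eq:upper} proves \eqref{eq:test}.

By \eqref{eq:entry}, some ISP~$j$ has $\ell^j<L$, and hence $T^j=c$. If all ISPs have the same number of sponsors, then $T^+=c\ge T^\circ$, which is Statement~1. In general,
\[
c=T^j\le k_jD+(m'-k_j)L\le m'D .
\]
Thus $m'L\ge cL/D$ and $m'L\ge c-k_j(D-L)$. By \eqref{eq:sandwich}, $T^+\ge\min\{m'L,c\}$. Since $T^\circ\le c$, Statements~2 and~3 follow. \qed

\section{Proof of Theorem~\ref{thm:tight}}

In both constructions, all $N$ CPs in the pool have the same rate $a$, and $NL\le c$. Some are \emph{lean}, with cost $aL/2$. The others have a cost $f<aL$, which is chosen last. The whole pool is then active in the neutral market, and $U^\circ=Nv(p)$.

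If $m$ CPs are active, ISP~2 has no sponsors, and the share of ISP~1 never exceeds $\zeta$, then Lemma~\ref{lem:user} gives
\begin{equation}\label{eq:ratio}
\frac{\max\{U,U^+\}}{U^\circ}\le\frac{(m+1)v(p)+\zeta pc}{Nv(p)} .
\end{equation}

\textbf{[Proof of Statement~1]} Take a large integer $s$. Let $c=sD$, $N=\lceil c/L\rceil-1>s$ and $a=pL/(2c)<p$, and let $s$ of the CPs be lean. The logit parameter $\eta$ is chosen below. Given $\eta$, take $\sigma_1$ so small that $x_1<\zeta$ always, where $\zeta\le1/(2N)$ is as small as we please.

Suppose $m$ CPs are active, with $1\le m\le N$. An ISP without sponsors earns $pLm$ per subscriber. An ISP with sponsors at a price of at most $a$ earns at most
\[
ac+pL(m-1)=pL(m-\tfrac12).
\]
A monopolist therefore never has sponsors. Every CP then covers its cost, so the monopoly outcome is the neutral market.

In the duopoly, $x_2\,pLm>pL(m-\frac12)$. By \eqref{eq:stay}, ISP~2 therefore chooses to have no sponsors whenever all $w_{i1}\ge0$. By Lemma~\ref{lem:floor}, this holds in every system equilibrium, and then $w_{i2}=aL$.

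Against such a rival, ISP~1 can sign all $m$ CPs at the price $a(1-L/h_m)$, by \eqref{eq:stay}. Here $h_m=\min\{D,c/m\}>L$. This earns $X(m)\,am(h_m-L)>0$. Any smaller set earns at most $X(m-1)pc$. Since $x_1<1/2$,
\[
X(m)/X(m-1)\ge\tfrac12e^{\eta(u_m-u_{m-1})}.
\]
We can thus fix $\eta$, independently of $\sigma_1$, so that ISP~1 strictly prefers to sign all CPs for every $m\le N$.

At the best price for doing so, \eqref{eq:stay} holds with equality, and $w_{i1}\ge0$. Each CP then earns what it would earn by withdrawing, namely
\[
\pi(m)=aL-aX(m-1)(L-\ell_{m-1}).
\]
For $m=s$, we have $\pi(s)=aL$ and $q_1=a(1-L/D)$. For $m>s$, we have $(m-1)D+L>c$, so $\ell_{m-1}<L$ and $\pi(m)<aL$.

Consider the system equilibrium with only the lean CPs active, and with $q_2>a$. An entrant earns at most $aL$ per user of ISP~2. On ISP~1 it receives less than $L$ bytes per user if it does not sponsor, and less than $D$ if it does. Either way, it earns less than $aL$ per user there.

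Choose $f<aL$ above the profits from the entrant's four options, and above $\pi(m)$ for all $s<m\le N$. The state is then a long-run equilibrium.

In any long-run equilibrium, every lean CP is active, since it would earn more than $aL/2$ from ISP~2 alone. No other CP is active, since that would give $m>s$ and $\pi(m)<f$. So \eqref{eq:ratio} applies with $m=s$. As $(s+1)/N\to L/D$, the claim follows for large $s$ and small $\zeta$.

\medskip
\textbf{[Proof of Statement~2]} Take a large integer $s$, and let $c=sD/\beta$, so that the cap is $s$. Let $N=\lfloor c/L\rfloor$, and let
\[
m=s+\lfloor(c-sD)/L\rfloor<N
\]
of the CPs be lean. Put $a=(pL-\xi)/(D-L)$, for a small $\xi>0$.

Let only the lean CPs be active. For every $k\le s$, we have $h_k=D$, $\ell_k=L$ and $u_k=mv(p)+k\nu$, where $\nu=v(0)-v(p)>0$. Give ISP~1 exactly $s$ sponsors at the price $q=a(1-L/D)$. Give ISP~2 no sponsors, at a price above $a$. Then $w_{ij}=aL$ for all $i$ and $j$, and both sets are Nash.

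On either ISP, every CP is indifferent about sponsoring at the price $q$, and none will pay more. The best revenue per subscriber with $k\le s$ sponsors is therefore $pLm-k\xi$. The revenues of the two ISPs, as functions of their own $k$, are proportional to
\[
(t_2+k\nu)(pLm-k\xi)
\]
and
\[
(t_1-s\nu+k\nu)(pLm-k\xi).
\]
Fix $t_2>pc$. Choose $\xi$ so small that the first function increases on $[0,s]$. Then choose $t_1>pc$ so large that the second decreases on $[0,s]$, and that $x_1<\zeta$ always. The state is now a system equilibrium.

Since $sD+(m+1-s)L>c$, an entrant that does not sponsor on ISP~1 receives less than $L$ bytes per user there. The cap prevents it from sponsoring there. It therefore earns less than $aL$, and we choose $f<aL$ above its best profit. This gives a long-run equilibrium.

If $\beta=1$, then $m=s$, so the cap restricts only the entrant. Without the cap, an entrant that sponsors on ISP~1 receives less than $D$ bytes per user. It again earns less than $aL$, so $f$ can be chosen in the same way.

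Finally, $(m+1)/N\to1-\beta+\beta L/D$ as $s\to\infty$, and \eqref{eq:ratio} gives the claim. \qed

\section{Proof of Theorem~\ref{thm:mono}}
\label{app:mono}

\textbf{[Sufficiency]} Add the extra CP. As in Appendix~\ref{app:traffic}, either $U^+\ge U^\circ$ at once, or each unsponsored CP receives $\ell<\theta^\circ\le L$. In the latter case, the multiplier $\lambda$ is positive, traffic equals $c$, and \eqref{eq:dual} gives $U^\circ\le c\lambda+m^\circ V(\ell)$.

If $\ell=0$, then $U^\circ\le c\lambda\le U^+$. Otherwise, $m^\circ\ell\le c$ gives $U^\circ\le c\lambda+c\phi(\ell)$. Each sponsor receives $d(\lambda)$, and $\phi(d(\lambda))\ge\phi(\ell)$ by \eqref{eq:iff}. So \eqref{eq:surplus} gives $U^+\ge c\lambda+c\phi(\ell)\ge U^\circ$.

\medskip
\textbf{[Necessity]} Fix $z\in(0,\psi'(0)-p)$, and put $h=d(z)$ and $b=d(z+p)>0$. Let $s$ CPs of rate $a$ be active, and let $c=sh$, so that $\lambda_s=z$.

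For large $s$, we have $(s-1)D+L>c$, and so $0<\lambda_{s-1}\le z$. At the multiplier $\lambda_{s-1}$, total demand with $s-2$ sponsors is strictly below $c$. Hence $\lambda_{s-2}<\lambda_{s-1}$ and $\ell_{s-2}>\ell_{s-1}>0$. Also $c=T_{s-1}>s\ell_{s-1}$.

By \eqref{eq:stay}, the payments of $k\ge1$ sponsors total at most
\[
ak(h_k-\ell_{k-1})=a\bigl(T_k-(s-k)\ell_k-k\ell_{k-1}\bigr).
\]
For $k=s$, this bound is attained and equals $a(c-s\ell_{s-1})>0$. For $1\le k<s$, it is smaller by at least $a(\ell_{s-2}-\ell_{s-1})$. User charges never exceed $pc$. So for large $a$, the monopolist signs all $s$ CPs at a positive price $q$. Each of them earns $a\ell_{s-1}>0$, and we give them a cost below this.

Add to the pool $\lfloor c/b\rfloor$ inactive CPs of rate $a'<q$ and cost $a'b$. Such a CP makes a loss if it enters as a sponsor. If it enters without sponsoring, the multiplier rises above $z$, and it receives less than $b$. The state is therefore a long-run equilibrium.

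Without sponsorship, the added CPs can all cover their costs together. Hence
\[
U^\circ\ge\lfloor c/b\rfloor\bigl(\psi(b)-pb\bigr)\ge(c-b)\bigl(z+\phi(b)\bigr).
\]
On the other hand, $U^+\le c(z+\phi(h))+v(p)$. Therefore
\[
\limsup_{s\to\infty}\frac{U^+}{U^\circ}\le\frac{z+\phi(d(z))}{z+\phi(d(z+p))}.
\]
The right side is below one if \eqref{eq:iff} fails at $z$. For $\psi(\theta)=\log(1+\theta)$, let $z\to0$. The numerator equals $\psi(h)/h$ and tends to zero, while the denominator tends to $\phi(L)>0$. \qed

\end{document}
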